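# Data-driven policy iteration for continuous-time stochastic linear-quadratic control from a linear number of moment records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-horizon stochastic linear-quadratic (SLQ) problem for a stabilizable system with $n$ states, $m$ inputs, one Brownian motion and positive definite weights. Existing data-driven policy iterations for an unknown drift and state diffusion use exact second moments on at least $n(n+1)/2+mn$ time intervals. We obtain the same convergence from a number of such records that is linear in $n+m$, with all four coefficient matrices unknown and no initial stabilizer. If an analytic exploration signal can meet the usual rank condition at all, then almost every choice of $2(n+m)$ intervals suffices. If $n\ge3$, $n+m\ge36$ and the first two moment equations are controllable, then $n+m+1$ intervals suffice for almost every exploration in an explicit family. In the worst case, no method that sees only the records can lower this count. At these counts the algorithm solves a system of quadratic equations. If short runs from chosen initial states are available, semidefinite programs can be used instead, with $6(n+m)-3$ records.

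**Keywords:** stochastic linear-quadratic control; policy iteration; rank condition; data informativity; phase retrieval

## 1. Introduction

Linear-quadratic control goes back to Kalman (1960), and its version with multiplicative noise to Wonham (1968). On an infinite horizon, the optimal feedback is obtained from a stochastic algebraic Riccati equation (SARE). When the coefficients are known, this equation can be solved by semidefinite programming (Ait Rami & Zhou, 2000) or by policy iteration.

When the coefficients are unknown, policy iteration can be driven by data. Jiang and Jiang (2012) did this for deterministic systems. For system (1) below, Li et al. (2022) dispensed with the matrix $A$. Zhang and Li (2024) dispensed with $A,B,C$. Their data are second moments of the state and input on several time intervals, and we call the data of one interval a *record*. Their Theorem 1 proves convergence when $D$ and a stabilizer are known and a rank condition holds. That condition requires at least $n(n+1)/2+mn$ records.

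Later work removed other hypotheses but kept a quadratic count. Zhang (2023) allowed $D$ to be unknown. Zhang and Jia (2025) removed the initial stabilizer, and Cao, Wang and Cao (2026) did so for indefinite weights. Each of these methods solves a regression with $(n+m)(n+m+1)/2$ unknowns and one equation per record. The identifiability condition of Liu and Wang (2026, Proposition 3.1) for $C,D$ needs the same number of data segments.

These rank conditions make no use of the fact that the unknown quadratic forms have low rank. We use it to prove the following results for a scalar Brownian motion and exact records.

1. If a run with analytic exploration can meet the relevant rank condition, almost every choice of $2(n+m)$ intervals suffices, or $2n+m$ when $D$ is known (Theorem 1).
2. If $n\ge3$ and $n+m\ge36$, then $n+m+1$ generic records suffice. They can come from one run under a controllability assumption, or from separate runs without it (Theorem 1).
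3. With $6(n+m)-3$ sufficiently short runs from prescribed states, all computations are convex, and the iterates are stable under small errors in the records (Theorem 2).
4. The count $n+m+1$ for one run is the best possible in the worst case, among methods that use only the records (Theorem 3).

Several ideas come from other fields. The use of all systems consistent with the data is due to van Waarde et al. (2020). The dimension counts follow Sontag (2002), Balan, Casazza and Edidin (2006), and Wang and Xu (2019). The convex step adapts PhaseLift (Candès, Strohmer & Voroninski, 2013; Candès & Li, 2014; Kabanava et al., 2016). The explicit design adapts the antidiagonal constructions of Chen et al. (2013) and Kech (2018). The lower bound uses a topological observation that goes back to Hopf (1940). Two difficulties are specific to the present problem: the unknown drift is mixed with the quadratic term, and the measurement matrices are produced by the unknown system. Lemmas 5 and 6 deal with them.

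Section 2 states the problem. Section 3 gives the algorithm and the proofs. Section 4 contains an example, and Section 5 concludes.

**Notations.** $\mathbf S^p$ is the space of real symmetric $p\times p$ matrices, with $\langle M,N\rangle=\operatorname{tr}(MN)$. We identify its elements with quadratic forms. The Frobenius, spectral and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. For vectors, $a\circ b=ab^T+ba^T$. We put $d=n+m$ and $E=[I_n,0]\in\mathbb R^{n\times d}$. The blocks of $N\in\mathbf S^d$ are $N_{xx},N_{xv},N_{vx},N_{vv}$. For $K\in\mathbb R^{m\times n}$, let $J_K=[I_n,K^T]^T$. We fix a set $\mathcal Y\subset\mathbb R^n$ such that $\{yy^T:y\in\mathcal Y\}$ is a basis of $\mathbf S^n$.

## 2. Problem formulation and preliminaries

The system is
$$dX=(AX+Bv)\,dt+(CX+Dv)\,dW,\qquad X(0)=x_0,\tag{1}$$
where $W$ is a one-dimensional Brownian motion. Write $z=(X^T,v^T)^T$, $F=[A,B]$, $G=[C,D]$ and $\theta=(F,G)$. The cost is
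$$J(v)=\mathbb E\int_0^\infty z^T\mathcal Qz\,dt,\qquad \mathcal Q=\begin{bmatrix}Q&S^T\\S&R\end{bmatrix}.$$

**Definition 1.** A gain $K$ is a *stabilizer* if $v=KX$ gives $\mathbb E|X(t)|^2\to0$ for every $x_0$.

**Problem (SLQ).** Minimize $J$ over the controls $v=KX$ with $K$ a stabilizer.

The next two assumptions are those of Zhang and Li (2024), and they hold throughout.

**Assumption 1.** System (1) has a stabilizer.

**Assumption 2.** $\mathcal Q>0$.

Define two mutually adjoint linear maps by
$$\mathcal L_\theta(Z)=FZE^T+EZF^T+GZG^T,\qquad \Lambda_\theta(P)=F^TPE+E^TPF+G^TPG.$$

A *run* is the process (1) under an adapted input with $\mathbb E\int_0^T|v|^2dt<\infty$ for all $T$. For $0\le t_0<\dots<t_l$, its *records* are
$$\Delta_j=\mathbb E[XX^T](t_j)-\mathbb E[XX^T](t_{j-1}),\qquad Z_j=\mathbb E\int_{t_{j-1}}^{t_j}zz^Tdt,\qquad j=1,\dots,l.$$
Records may also be taken from separate runs. Expectations are exact unless we say otherwise.

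The rank condition of Zhang and Li (2024) is equivalent to
$$\text{no nonzero }N\in\mathbf S^d\text{ with }N_{vv}=0\text{ is orthogonal to all }Z_j.\tag{R1}$$
Its counterpart for unknown $D$ is
$$\text{no nonzero }N\in\mathbf S^d\text{ is orthogonal to all }Z_j.\tag{R2}$$

The following assumption is used only where it is named.

**Assumption 3.** The pair $(A,B)$ is controllable, and no nonzero subspace $\mathcal P\subset\mathbf S^n$ satisfies $\Lambda_\theta(\mathcal P)\subset E^T\mathcal PE$.

The second part is Kalman's controllability condition for the equation $\dot Z_{xx}=\mathcal L_\theta(Z)$, with the other blocks of $Z$ regarded as inputs. Hence Assumption 3 defines an open set of systems.

This set contains every system with $G=0$ and $(A,B)$ controllable. Indeed, for such a system each $\Pi\in\mathcal P$ satisfies $\Pi B=0$ and $A^T\Pi+\Pi A\in\mathcal P$. Induction gives $\Pi A^kB=0$ for all $k$, so $\Pi=0$.

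## 3. Data-driven algorithm with a linear number of records

We begin with the model-based iteration. See Li et al. (2022, Lemma 2.3 and Theorems 2.1–2.2) and Ait Rami and Zhou (2000).

**Lemma 1.** Put $H(P)=\Lambda_\theta(P)+\mathcal Q$. The SARE
$$H(P)_{xx}-H(P)_{xv}H(P)_{vv}^{-1}H(P)_{vx}=0$$
has a unique positive definite solution $P^*$. The gain $K^*=-H(P^*)_{vv}^{-1}H(P^*)_{vx}$ is an optimal stabilizer. From any stabilizer $K_0$, the equations
$$J_{K_i}^TH(P_{i+1})J_{K_i}=0,\qquad K_{i+1}=-H(P_{i+1})_{vv}^{-1}H(P_{i+1})_{vx}\tag{2}$$
define unique sequences. Every $K_i$ is a stabilizer, $P_i$ decreases to $P^*$, and $K_i\to K^*$.

We use three standard facts alongside this lemma. First, the optimal pair is characterized by $P>0$ and $H(P)J_K=0$. Second, it depends analytically on $\theta$. This follows from the implicit function theorem, since the derivative of the SARE at $P^*$ is the invertible closed-loop Lyapunov operator. Third, a stabilizer can be computed from $\Lambda_\theta$ by solving
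$$Z>0,\qquad\mathcal L_\theta(Z)<0,\qquad\text{and putting }K=Z_{vx}Z_{xx}^{-1}.\tag{3}$$
To see this, write $Z=J_KZ_{xx}J_K^T+\operatorname{diag}(0,U)$ with $U>0$. Then (3) is the Lyapunov inequality for $K$ with the extra term $DUD^T\ge0$, and $U$ may be arbitrarily small.

Thus the data need only determine $\Lambda_\theta$.

**Lemma 2.** The records satisfy
$$\Delta_j=\mathcal L_\theta(Z_j),\qquad j=1,\dots,l.\tag{4}$$

**Proof.** By Itô's formula, the drift of $XX^T$ is $\mathcal L_\theta(zz^T)$. The stochastic integral has mean zero by the Burkholder–Davis–Gundy inequality, because $\mathbb E\sup_{t\le T}|X|^2$ and $\mathbb E\int_0^T|z|^2dt$ are finite. Integrate and take expectations. ∎

**Definition 2.** A system $\tilde\theta=(\tilde F,\tilde G)$ is *consistent* if it satisfies (4). When $D$ is known, we also require $\tilde D=D$. The records are *determining* if $\Lambda_{\tilde\theta}=\Lambda_\theta$ for every consistent $\tilde\theta$.

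From now on we write $\Phi=\Lambda_{\tilde\theta}-\Lambda_\theta$. A system $\tilde\theta$ satisfies (4) exactly when the range of $\Phi$ is orthogonal to every $Z_j$. Hence (R2) makes the records determining, and so does (R1) when $D$ is known. The next lemma shows that Definition 2 asks for no more than is needed.

**Lemma 3.** The records are determining if and only if every consistent system has the same optimal pair as $\theta$ for all weights in a neighbourhood of $\mathcal Q$.

**Proof.** The forward implication follows from Lemma 1 and (3). For the converse, take $(P,K)$ near $(P^*,K^*)$ and set
$$\mathcal Q'=[-K,I_m]^TH(P^*)_{vv}[-K,I_m]-\Lambda_\theta(P).$$
This weight is near $\mathcal Q$, and its optimal pair for $\theta$ is $(P,K)$. If the same pair is optimal for $\tilde\theta$, then $\Phi(P)J_K=0$. This polynomial identity holds on an open set of pairs, hence for all pairs. Therefore $\Phi=0$. ∎

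We now reduce the number of intervals within a given run. Consider inputs
$$v(t)=KX(t)+\sum_{a=1}^q\xi_a\varphi_a(t),\tag{5}$$
where $K$ is any fixed gain, the functions $\varphi_a:\mathbb R\to\mathbb R^m$ are analytic, and $\xi$ is square integrable and independent of $W$. Deterministic sums of sinusoids are included. For the facts about semialgebraic sets used below, see Bochnak, Coste and Roy (1998, Chapter 2).

**Lemma 4.** Suppose that a run with input (5) satisfies (R2) for some finite choice of intervals. If $l\ge2d$, then for every $t_0$ and almost every $t_1<\dots<t_l$ in $(t_0,\infty)$, the records are determining. When $D$ is known, the same holds with (R1) in place of (R2) and with $l\ge2n+m$.

**Proof.** Fix $y\in\mathcal Y$, and put $e=E^Ty$ and $g=G^Ty$. For every $\tilde\theta$, the matrix $\Phi(yy^T)$ belongs to
$$\mathcal N_y=\{f\circ e+\tilde g\tilde g^T-gg^T:\ f,\tilde g\in\mathbb R^d\}.$$
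We may take $\tilde g\perp e$, because
$$(a+ce)(a+ce)^T=aa^T+(ca+\tfrac12c^2e)\circ e.\tag{6}$$
So $\mathcal N_y$ is semialgebraic of dimension at most $2d-1$. When $D$ is known, we restrict the last $m$ entries of $\tilde g$ to equal $D^Ty$. The dimension is then at most $2n+m-1$, and every element has $N_{vv}=0$.

The function $\mathbb E[zz^T](t)$ is analytic, since the moments solve linear differential equations with analytic coefficients. By the rank hypothesis, for each nonzero $N\in\mathcal N_y$ the analytic function
$$\psi_N(t)=\int_{t_0}^t\langle N,\mathbb E[zz^T](s)\rangle\,ds$$
is not identically zero. It therefore has at most countably many zeros.

Let $\mathcal S_j$ be the set of nonzero $N\in\mathcal N_y$ with $\psi_N(t_1)=\dots=\psi_N(t_j)=0$. Given $t_1,\dots,t_{j-1}$, split the semialgebraic set $\mathcal S_{j-1}$ into finitely many connected semialgebraic analytic manifolds, and choose one point in each. For all but countably many $t_j$, the linear functional $N\mapsto\psi_N(t_j)$ is nonzero at all the chosen points. Its zero set then has smaller dimension in each manifold. Hence $\dim\mathcal S_j<\dim\mathcal S_{j-1}$, unless $\mathcal S_{j-1}$ is already empty.

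After $l$ such steps, $\mathcal S_l$ is empty. The set of times for which $\mathcal S_l\ne\emptyset$ is a continuous preimage of a semialgebraic set, so it is Borel. By Fubini's theorem it is null. Outside the union of these null sets over $y\in\mathcal Y$, consistency forces $\Phi(yy^T)=0$ for all $y\in\mathcal Y$. Thus $\Phi=0$. ∎

Lemma 4 treats one row of the system at a time. Treating three rows together removes the factor two.

**Lemma 5.** Let $n\ge3$ and $l\ge\max\{d+1,37\}$. For every $\theta$ there is a nonzero polynomial $p_\theta$ on $(\mathbf S^d)^l$ such that the records are determining whenever $p_\theta(Z_1,\dots,Z_l)\ne0$.

**Proof.** Consider a semialgebraic family of $k$-dimensional subspaces of $\mathbf S^d$, indexed by a set of dimension $p$. The tuples $(Z_j)$ orthogonal to some member form a semialgebraic set of dimension at most $p+l(\dim\mathbf S^d-k)$. If
$$p<kl,\tag{7}$$
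this set lies in the zero set of a nonzero polynomial. It therefore suffices to find finitely many families that depend only on $\theta$ and satisfy (7), such that the range of every nonzero $\Phi$ contains a member of one of them.

*Step 1: reduction to three rows.* If $\Phi\ne0$, there is a set $I$ of three indices such that $\Phi$ is nonzero on the matrices supported in $I\times I$. For $z\in\mathbb R^d$, let $x(z),g(z),f(z),\tilde g(z)\in\mathbb R^3$ be the entries indexed by $I$ of $Ez$, $Gz$, $(\tilde F-F)z$ and $\tilde Gz$, respectively. The linear map $x$ is onto. Put
$$\Psi(z)=f(z)\circ x(z)+\tilde g(z)\tilde g(z)^T-g(z)g(z)^T\in\mathbf S^3.$$
The entries of $\Psi$ are quadratic forms in $z$. They span a subspace $\mathcal V$ of the range of $\Phi$, of some dimension $k\ge1$. The values of $\Psi$ span a subspace $\mathcal R\subset\mathbf S^3$. Its dimension is also $k$, because a linear map and its adjoint have equal rank.

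Let $\mathcal K=\ker x\cap\ker g$. This space depends only on $\theta$ and $I$, and has codimension $u\le6$. Define
$$\mathcal U=\{(f(z),\tilde g(z)):z\in\mathcal K\}\subset\mathbb R^6,\qquad r=\dim\mathcal U.$$
The linear maps $(f,\tilde g)$ with a given value of $r$ form a set of dimension at most
$$6u+r(6+d-u-r)\le36+rd.\tag{8}$$
Here the first term counts the values on a complement of $\mathcal K$, and the second counts the $6\times(d-u)$ matrices of rank $r$.

*Step 2: comparison of $k$ and $r$.* Let $\Gamma$ be the projection of $\mathcal U$ onto its second component, and let $\mathcal H=\{\eta:(\eta,0)\in\mathcal U\}$. Put $\kappa=\dim\mathcal H$, and let $\rho$ be the dimension of the image of $\Gamma$ in $\mathbb R^3/\mathcal H$. Then
$$r=\kappa+\dim\Gamma\le2\kappa+\rho.$$

Take $z_0\in\mathcal K$ and write $(\eta,\gamma)=(f(z_0),\tilde g(z_0))$. Then $\Psi(z_0)=\gamma\gamma^T$, and for all $z$,
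$$\Psi(z+z_0)-\Psi(z)-\Psi(z_0)=\eta\circ x(z)+\gamma\circ\tilde g(z)\in\mathcal R.\tag{9}$$
Hence $\mathcal R$ contains $\gamma\gamma^T$ for all $\gamma\in\Gamma$, and $\eta\circ a$ for all $\eta\in\mathcal H$ and $a\in\mathbb R^3$.

The matrices of the second kind span the kernel of the projection from $\mathbf S^3$ onto the symmetric tensors over $\mathbb R^3/\mathcal H$. This kernel has dimension $c_\kappa=0,3,5,6$ for $\kappa=0,1,2,3$. Therefore
$$k\ge c_\kappa+\rho(\rho+1)/2.$$
If $\kappa=3$, then $k=6$. If $\kappa=1$ or $2$, then $k\ge2\kappa+1+\rho\ge r+1$. If $\kappa=0$, then $k\ge\max\{1,r(r+1)/2\}$. So one of the following cases occurs:

- (a) $k=6$;
- (b) $k\ge r+1$;
- (c) $k=r=1$ and $\kappa=0$.

In cases (a) and (b), index $\mathcal V$ by $(f,\tilde g)$, separately for each $I,k,r$. In case (a), $p\le6d<6l$. In case (b), (8) gives $p\le36+rd<(r+1)l\le kl$. So (7) holds in both cases.

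*Step 3: case (c).* Choose $z_0\in\mathcal K$ with $|\gamma|=1$. Then $\mathcal R=\mathbb R\gamma\gamma^T$.

Multiply (9) on both sides by a nonzero $y\perp\gamma$. This gives $(y^T\eta)(y^Tx(z))=0$ for all $z$, so $\eta=c\gamma$ for some $c$. Now (9) says that $\gamma\circ(\tilde g+cx)\in\mathbb R\gamma\gamma^T$. Hence $\tilde g=a\gamma-cx$ for a linear form $a$ on $\mathbb R^d$. By (6), there is a linear map $f_1$ with
$$\Psi=f_1\circ x+a^2\gamma\gamma^T-gg^T.$$

For nonzero $y\perp\gamma$ we obtain the polynomial identity $(y^Tg)^2=2(y^Tf_1)(y^Tx)$. Thus the nonzero linear form $y^Tx$ divides $y^Tg$, say $y^Tg=c_0(y)\,y^Tx$. Since $x$ is onto, comparing two independent vectors $y$ and their sum shows that $c_0$ is constant. Consequently $g=c_0x+b\gamma$ for a linear form $b$. Using (6) again,
$$\Psi=f_2\circ x+(a^2-b^2)\gamma\gamma^T$$
for a linear map $f_2$. The range of a nonzero matrix $f_2(z)\circ x(z)$ contains $x(z)$. So $f_2(z)=0$ whenever $x(z)\notin\mathbb R\gamma$, and therefore $f_2=0$. We conclude that $\mathcal V=\mathbb R(a^2-b^2)$.

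At most one number $c_0$ makes $g-c_0x$ have rank at most one, because $x$ has rank three. Hence $b^2=|g-c_0x|^2$ is determined by $\theta$ and $I$. The family is therefore indexed by $a$ alone, and $p\le d<l$. This proves (7) in the last case. ∎

To apply Lemma 5 to one run, we must show that the dynamics do not confine $(Z_1,\dots,Z_l)$ to the zero set of $p_\theta$. In (5), take
$$q=ld(d+1),\qquad\varphi_a(t)=b_a\cos\omega_at,\qquad\xi\sim N(0,\Xi),\tag{10}$$
with parameters $b_a\in\mathbb R^m$, $\omega_a\in\mathbb R$ and $\Xi>0$.

**Lemma 6.** Let Assumption 3 hold, and fix $K$, $x_0$ and $t_0<\dots<t_l$. The tuple $(Z_j)$ is analytic in the parameters of (10) and affine in $\Xi$. For some choice of the $b_a$ and $\omega_a$, this affine map from $\mathbf S^q$ to $(\mathbf S^d)^l$ is onto.

**Proof.** For deterministic $\varphi\in L^2(0,t_l;\mathbb R^m)$, let $z^\varphi$ be the response to $v=KX+\varphi$ from $X(0)=0$. Let $\mathcal B$ be the bounded symmetric bilinear map with
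$$\mathcal B(\varphi,\varphi)=\Big(\mathbb E\int_{t_{j-1}}^{t_j}z^\varphi(z^\varphi)^Tdt\Big)_{j\le l}.$$
By superposition, and since $\xi$ is centred and independent of $W$,
$$(Z_j)=(Z_j^0)+\sum_{a,a'}\Xi_{aa'}\mathcal B(\varphi_a,\varphi_{a'}),$$
where $(Z_j^0)$ is the tuple without exploration. This gives the first assertion.

We claim that the values of $\mathcal B$ span $(\mathbf S^d)^l$. Suppose that $(N_j)$ is orthogonal to all of them. Let $N(t)=N_j$ on $(t_{j-1},t_j)$ and $N(t)=0$ on $(0,t_0)$. Define $P$ and $M$ by
$$\dot P+J_K^T\big(\Lambda_\theta(P)+N\big)J_K=0,\quad P(t_l)=0,\qquad M=E^T\dot PE+\Lambda_\theta(P)+N.$$
Then $J_K^TMJ_K=0$. Put $L=[0,I_m]MJ_K$. Itô's formula for $X^TPX$ gives, for every $\varphi$,
$$\begin{aligned}0&=\mathbb E\int_0^{t_l}(z^\varphi)^TNz^\varphi\,dt=\mathbb E\int_0^{t_l}(z^\varphi)^TMz^\varphi\,dt\\&=\int_0^{t_l}\varphi^TM_{vv}\varphi\,dt+2\int_0^{t_l}\!\int_0^t\varphi(t)^TL(t)e^{(A+BK)(t-s)}B\varphi(s)\,ds\,dt.\end{aligned}$$

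The last term is the quadratic form of a Hilbert–Schmidt operator. Hence multiplication by $M_{vv}$ is compact on $L^2$, which forces $M_{vv}=0$ almost everywhere. The kernel $L(t)e^{(A+BK)(t-s)}B$ then vanishes for almost all $s<t$. Since $(A+BK,B)$ is controllable, $L=0$. The identities $J_K^TMJ_K=0$, $L=0$ and $M_{vv}=0$ together give $M=0$.

On each interval where $N$ is constant, differentiation of $M=0$ yields $\Lambda_\theta(\dot P)=-E^T\ddot PE$. The span $\mathcal P$ of the values of $\dot P$ on that interval contains the values of $\ddot P$. So $\Lambda_\theta(\mathcal P)\subset E^T\mathcal PE$, and Assumption 3 gives $\dot P=0$. As $P(t_l)=0$, we get $P=0$ and then $N=0$. This proves the claim.

The functions $b\cos\omega t$ have dense span in $L^2(0,t_l;\mathbb R^m)$. Hence the values of $\mathcal B$ on some $ld(d+1)/2$ pairs of these functions span $(\mathbf S^d)^l$. Take the members of these pairs as $\varphi_1,\dots,\varphi_q$. ∎

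Equations (4) are quadratic in $G$. A convex method is available under the following condition, which is implied by (R2):
$$\text{every nonzero }N\in\mathbf S^d\text{ orthogonal to all }Z_j\text{ has at least three negative eigenvalues.}\tag{C}$$

To meet (C), we take one record from each of several runs on $[0,\tau]$ with constant input. In such a run, $\mathbb E[zz^T]$ solves $\dot Z=\mathcal M(Z)$, where
$$\mathcal M(Z)=E^TFZ+ZF^TE+E^TGZG^TE.$$
If run $j$ starts from $z(0)=z_j$, independent of $W$, then
$$Z_j=\int_0^\tau e^{s\mathcal M}\big(\mathbb E[z_jz_j^T]\big)\,ds.\tag{11}$$
Put $\beta=2\|F\|+\|G\|^2$.

**Lemma 7.**

(i) Use the $6d-3$ starting vectors
$$\big(2^{ka^2}s^a\big)_{a=0}^{d-1},\qquad k=0,1,2,\quad s=1,\dots,2d-1.$$
There is $c_d>0$, depending only on $d$, such that (C) holds whenever $\tau\beta\le c_d$.

(ii) Draw $z_1,\dots,z_l$ independently from $N(0,I_d)$ and then hold them fixed. There is an absolute constant $c$ such that, if $0<\delta<1$, $l\ge cd/\delta^2$ and $\tau\beta\le1/100$, then (C) holds with probability at least $1-\delta$.

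**Proof.** Let $\mathcal C$ be the closed cone of matrices in $\mathbf S^d$ with at most two negative eigenvalues. By (11), $\langle N,Z_j\rangle=\tau z_j^TN_\tau z_j$, where $N_\tau=\tau^{-1}\int_0^\tau e^{s\mathcal M^*}(N)\,ds$. Since $\|\mathcal M^*(N)\|_*\le\beta\|N\|_*$,
$$\|N_\tau-N\|_*\le(e^{\tau\beta}-1)\|N\|_*.\tag{12}$$

(i) Suppose that $N\ne0$ and $z_j^TNz_j=0$ for all $j$. For each $k$, a polynomial in $s$ of degree at most $2d-2$ has $2d-1$ roots. So for every $p$,
$$\sum_{a+b=p}2^{k(a^2+b^2)}N_{ab}=0,\qquad k=0,1,2.$$
Take the least $p$ for which some $N_{ab}$ with $a+b=p$ is nonzero. Distinct unordered pairs with sum $p$ have distinct values of $a^2+b^2$. By the Vandermonde determinant, at least four of these pairs have $N_{ab}\ne0$. So there are $a_1<a_2<a_3<p/2$ with $N_{a_i,p-a_i}\ne0$.

By the minimality of $p$, the block $(N_{a_i,a_j})$ is zero, and the block $(N_{a_i,p-a_j})$ is triangular and invertible. The principal submatrix on these six indices is thus nonsingular and has a three-dimensional totally isotropic subspace. Its signature is $(3,3)$, so $N\notin\mathcal C$.

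By compactness, $\max_j|z_j^TNz_j|$ is at least a positive multiple of $\|N\|_*$ on $\mathcal C$. Now (12) gives (i).

(ii) For $\zeta\sim N(0,I_d)$ we have $\mathbb E(\zeta^TN\zeta)^2=(\operatorname{tr}N)^2+2|N|^2$. By hypercontractivity, the $L^2$ norm of a Gaussian polynomial of degree two is at most nine times its $L^1$ norm. For $N\in\mathcal C$ we also have $\|N\|_*\le|\operatorname{tr}N|+2\sqrt2|N|$. These facts give
$$\mathbb E|\zeta^TN\zeta|\ge\frac{\|N\|_*}{9\sqrt5}\ge\frac{\|N\|_*}{21},\qquad N\in\mathcal C.$$

Let $\epsilon_j$ be independent random signs. Apply symmetrization, the contraction principle and the standard Gaussian matrix estimate (Ledoux & Talagrand, 1991; Vershynin, 2018). For $l\ge d$ they give
$$\mathbb E\sup_{\|N\|_*\le1}\Big|\frac1l\sum_j|z_j^TNz_j|-\mathbb E|\zeta^TN\zeta|\Big|\le4\,\mathbb E\Big\|\frac1l\sum_j\epsilon_jz_jz_j^T\Big\|\le c'\sqrt{d/l},$$
with $c'$ absolute. For $c$ large, Markov's inequality makes the supremum at most $1/42$ with probability at least $1-\delta$.

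On that event, $l^{-1}\sum_j|z_j^TNz_j|$ is at least $\|N\|_*/42$ on $\mathcal C$ and at most $2\|N\|_*$ on all of $\mathbf S^d$. Since $2(e^{1/100}-1)<1/42$, (12) gives (ii). ∎

We can now state the algorithm.

> **Algorithm 1.**
>
> 1. Collect the records $(\Delta_j,Z_j)$, $j=1,\dots,l$.
> 2. Compute a linear map $\hat\Lambda:\mathbf S^n\to\mathbf S^d$ in one of two ways.
>    - *Algebraic version.* Find any consistent $\tilde\theta$, and put $\hat\Lambda=\Lambda_{\tilde\theta}$.
>    - *Convex version.* For each $y\in\mathcal Y$, find $f\in\mathbb R^d$ and $V\ge0$ such that
>      $$\langle f\circ E^Ty+V,\,Z_j\rangle=y^T\Delta_jy,\qquad j=1,\dots,l,\tag{13}$$
>      and put $\hat\Lambda(yy^T)=f\circ E^Ty+V$.
> 3. If no stabilizer is given, compute $K_0$ from (3), using the adjoint of $\hat\Lambda$.
> 4. Iterate (2) with $H(P)=\hat\Lambda(P)+\mathcal Q$.

**Remark 1.** Step 2 is performed once, and the true system shows that it is feasible. The algebraic version solves a finite system of quadratic equations, for which we claim no polynomial running time. The convex version solves $n(n+1)/2$ semidefinite feasibility problems, each with one $d\times d$ matrix variable.

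**Theorem 1.** Under Assumptions 1 and 2, if the records are determining, then the algebraic version of Algorithm 1 produces stabilizers $K_i\to K^*$ and matrices $P_i$ decreasing to $P^*$. The records are determining under (R2), under (R1) when $D$ is known, and in each of the following cases.

(i) There is one run with input (5), which satisfies (R2) for some finite choice of intervals. We take $l\ge2(n+m)$ and almost any sampling times. When $D$ is known, (R1) and $l\ge2n+m$ are enough.

(ii) Assumption 3 holds, $n\ge3$ and $l\ge\max\{n+m+1,37\}$. There is one run, with any fixed $K$, $x_0$ and sampling times, and with almost any parameters in (10).

(iii) We have $n\ge3$ and $l\ge\max\{n+m+1,37\}$. There are $l$ separate runs as in (11), with almost any length $\tau>0$ and almost any positive definite matrices $\mathbb E[z_jz_j^T]$.

**Proof.** Determining records give $\hat\Lambda=\Lambda_\theta$, so (3) and Lemma 1 prove convergence. Conditions (R1) and (R2) were treated after Definition 2. Case (i) is Lemma 4.

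In case (ii), $p_\theta(Z_1,\dots,Z_l)$ is an analytic function on the connected parameter domain of (10). By Lemma 6, the attainable tuples include an open set. So this function is not identically zero, and its zero set is null. Lemma 5 applies.

In case (iii), the operator $\tau^{-1}\int_0^\tau e^{s\mathcal M}ds$ is analytic in $\tau$ and tends to the identity as $\tau\to0$. It is therefore invertible outside a discrete set of $\tau$. For every other $\tau$, the preimage of $\{p_\theta=0\}$ under (11) is null, and Lemma 5 applies again. ∎

**Theorem 2.** Under Assumptions 1 and 2 and condition (C), the convex version of Algorithm 1 produces stabilizers $K_i\to K^*$ and matrices $P_i$ decreasing to $P^*$. In particular, this holds for the $6(n+m)-3$ short runs of Lemma 7(i).

Suppose further that the records are known only up to errors of norm at most $\varepsilon$. Replace (13) by the minimization of its largest absolute residual, to accuracy $\varepsilon$. Starting from the same stabilizer $K_0$, the resulting iterates are well defined for small $\varepsilon$, and
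$$\sup_{i\ge1}\big(|\hat P_i-P_i|+|\hat K_i-K_i|\big)=O(\varepsilon)\qquad(\varepsilon\to0).$$

**Proof.** For any $f$ and $V\ge0$, put
$$N=f\circ E^Ty+V-\Lambda_\theta(yy^T)=(f-F^Ty)\circ E^Ty+V-G^Tyy^TG.$$
This form is nonnegative on the orthogonal complement of $E^Ty$ and $G^Ty$. Hence $N$ lies in the cone $\mathcal C$ of matrices with at most two negative eigenvalues. If (13) holds, then $N$ is orthogonal to all $Z_j$, and (C) gives $N=0$. Thus $\hat\Lambda=\Lambda_\theta$, and Lemma 1 applies.

For the second assertion, (C) and compactness give $c>0$ such that $c|N|\le\max_j|\langle N,Z_j\rangle|$ on $\mathcal C$. The true pair $(F^Ty,G^Tyy^TG)$ has residual $O(\varepsilon)$ for the perturbed records, so the computed pair does too. Therefore $c|N|\le O(\varepsilon)+\varepsilon|N|$, and $\hat\Lambda-\Lambda_\theta=O(\varepsilon)$.

One step of (2) is a smooth function of the gain and the operator, near the compact set $\big(\{K_i\}_{i\ge0}\cup\{K^*\}\big)\times\{\Lambda_\theta\}$. Its derivative in the gain vanishes at $(K^*,\Lambda_\theta)$, because the evaluated cost matrix is minimal at $K^*$. Hence, for nearby operators, the gain update has Lipschitz constant at most $1/2$ on a fixed ball around $K^*$.

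After finitely many steps, $K_i$ stays in the concentric ball of half the radius. These first steps produce an error $O(\varepsilon)$. From then on, by induction,
$$|\hat K_{i+1}-K_{i+1}|\le\tfrac12|\hat K_i-K_i|+O(\varepsilon)$$
uniformly in $i$. This proves the bound for the gains, and smoothness of the evaluation step gives it for $\hat P_i$. ∎

Finally, we show that a linear number of records is necessary.

**Theorem 3.** Let $l\le n+m$, and fix $\mathcal Q>0$, $x_0$ and the sampling times. Use the inputs (5), (10) with $K=0$. There are a system $\theta$ and a nonempty open set of parameters with the following property. For each parameter in this set, some other system, under another parameter of (10), produces exactly the same records as $\theta$ and has a different optimal gain. Both systems satisfy Assumption 3 and have the stabilizer $0$. If $n\ge2$ and $l\le n$, both can be chosen with $D=0$.

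**Proof.** Let $\mathcal G=\mathbb R^d$, or $\mathcal G=\mathbb R^n\times\{0\}$ for the last assertion. In both cases $\dim\mathcal G\ge\max\{l,2\}$. Fix a controllable pair $(A,B)$ with $A$ Hurwitz, and a nonzero $w\in\mathbb R^n$. For $g\in\mathcal G$, put $\theta_g=(F,wg^T)$. By (4), the records of $\theta_g$ satisfy
$$\Delta_j=FZ_jE^T+EZ_jF^T+(g^TZ_jg)\,ww^T.\tag{14}$$

*Step 1: attainable records.* The system $\theta_0$ satisfies Assumption 3. Choose $b_a,\omega_a$ for it as in Lemma 6, and let $Z^\circ$ be the tuple it produces with $\Xi=I$. The attainable tuples fill a neighbourhood of $Z^\circ$ and are positive semidefinite, so $Z_1^\circ>0$.

The affine map of Lemma 6 depends continuously on $g$, and for small $g$ its linear part has a right inverse that is continuous in $g$. Hence there are an open ball $\mathcal O\subset\mathcal G$ around $0$ and a neighbourhood $\mathcal Z$ of $Z^\circ$ with the following properties. For $g\in\mathcal O$, the system $\theta_g$ satisfies Assumption 3, has the stabilizer $0$, and produces each tuple in $\mathcal Z$ with some $\Xi>0$.

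*Step 2: the optimal gain is not constant on $\mathcal O$.* Take $g=(c^T,0)^T\in\mathcal O$ with $c\ne0$, and suppose that $K^*(g)=K^*(0)$. Put $\bar A=A+BK^*(0)$ and $\Pi=P^*(g)-P^*(0)$. The formula for the optimal gain gives $B^T\Pi=0$. Subtracting the two evaluation equations gives
$$\Pi=\big(w^TP^*(g)w\big)\int_0^\infty e^{\bar A^Tt}cc^Te^{\bar At}\,dt.$$
Thus $c^Te^{\bar At}B=0$ for all $t\ge0$, which contradicts controllability. Since $K^*$ is analytic and not constant, its level sets in $\mathcal O$ have empty interior.

*Step 3: two systems with equal records.* Consider the continuous map
$$[g]\mapsto\big(g^TZ_j^\circ g\,/\,g^TZ_1^\circ g\big)_{j=2}^l$$
from the projective space of $\mathcal G$ to $\mathbb R^{l-1}$. Its domain is a compact manifold without boundary, of dimension at least $\max\{l-1,1\}$. By invariance of domain, the map is not injective. After scaling, we obtain linearly independent $g,g'\in\mathcal O$ such that $Z=Z^\circ$ satisfies
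$$\langle Z_j,\ gg^T-g'g'^T\rangle=0,\qquad j=1,\dots,l.\tag{15}$$

By Step 2, we can move $g'$ slightly so that $K^*(g')\ne K^*(g)$. We restore (15) by projecting each $Z_j$ orthogonally onto the new hyperplane. If the move is small, the tuple stays in $\mathcal Z$.

Subject to (15), the vectors $Z_jg'$ can take arbitrary values. Indeed, (15) can always be restored by adding to $Z_j$ a multiple of $aa^T$, where $a^Tg'=0$ and $a^Tg\ne0$. So a further small perturbation, preserving (15), makes the projections of $Z_1g',\dots,Z_lg'$ onto $\mathcal G$ linearly independent.

The implicit function theorem now applies. For every tuple $\tilde Z$ near $Z$, there is $\tilde g\in\mathcal O$ near $g'$ with $\tilde g^T\tilde Z_j\tilde g=g^T\tilde Z_jg$ for all $j$. By continuity, $K^*(\tilde g)\ne K^*(g)$.

Take $\theta=\theta_g$. By Step 1, the parameters for which $\theta$ produces such a tuple $\tilde Z$ include a nonempty open set, and $\theta_{\tilde g}$ can also produce $\tilde Z$. By (14), the matrices $\Delta_j$ of the two systems agree as well. ∎

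**Remark 2.** For $n\ge3$ and $n+m\ge36$, Theorem 3 shows that $n+m+1$ is the least number for which Theorem 1(ii) holds. The lower bound remains valid if $A$, $B$ and a stabilizer are known. It concerns methods that see the experiment only through its records, as the algorithm of Zhang and Li does. It says nothing about methods that use further statistics.

## 4. Illustrative example

The following example can be computed exactly, and it shows the kind of ambiguity that the records must remove. Let
$$n=1,\quad m=2,\quad A=C=0,\quad B=[1,1],\quad D_\pm=[1,\pm1],$$
with $Q=9/8$, $S=0$ and $R=I_2$. The SARE is $2P^2/(1+2P)=9/8$ for $D_+$ and $2P^2=9/8$ for $D_-$. Hence
$$P_+^*=\tfrac32,\quad K_+^*=-\tfrac38[1,1]^T,\qquad P_-^*=\tfrac34,\quad K_-^*=-\tfrac34[1,1]^T.$$

If a deterministic input uses only one channel at a time, then $(D_+v)^2=(D_-v)^2$. The two systems then have identical records, however many are taken. One run with $X(0)=0$ and $v=[1,1]^T$ separates them: $\mathbb EX(\tau)^2$ equals $4\tau^2+4\tau$ for $D_+$ and $4\tau^2$ for $D_-$.

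The table compares the numbers of records in larger dimensions. Each column is subject to the hypotheses of the corresponding result.

| $(n,m)$ | (R1), $D$ known | (R2) | Theorem 1(i), $D$ unknown | Theorem 1(ii), (iii) | Theorem 2 |
|---|---|---|---|---|---|
| $(10,2)$ | 75 | 78 | 24 | 37 | 69 |
| $(50,10)$ | 1775 | 1830 | 120 | 61 | 357 |
| $(100,20)$ | 7050 | 7260 | 240 | 121 | 717 |

## 5. Conclusions

For SLQ problems with one Brownian motion, policy iteration converges from a linear number of suitably generic moment records, without any known coefficient matrix or initial stabilizer. For $n\ge3$ and $n+m\ge36$, the worst-case number for one generic run under Assumption 3 is exactly $n+m+1$. With short runs from chosen states, a linear number also suffices for a convex algorithm. Two questions remain open: the exact count in small dimensions, and whether a polynomial-time method can attain a linear count from one run.
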